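\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Why is the Resolvent Like a Rank One Matrix?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a simple eigenvalue $\lambda$ of a square matrix $A$, Greenbaum, Kyanfar,
and Salemi bounded the smallest singular value of $A-(\lambda+z)I$ in terms of
the pseudoinverse of $A-\lambda I$. Their bounds yield regions about $\lambda$
that lie in the $\epsilon$-pseudospectrum, and regions where the resolvent is
close to a rank one matrix. We give a shorter proof. We show that their $k$th
bound is $|z|\,\|T^kv\|$, where $v$ is a unit eigenvector for $\lambda$ and $T$
is a matrix that fixes one row of the resolvent. The bounds then follow from the
Cauchy--Schwarz inequality, with no trial vector, telescoping sum, or limit. The
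proof requires only that $\lambda$ have geometric multiplicity one, and it
replaces a spectral radius condition by invertibility.
\end{abstract}

\section{Introduction} \label{sec:intro}
Fix a complex $n$ by $n$ matrix $A$ with $n\ge2$, and write
$\sigma_1(M)\ge\cdots\ge\sigma_n(M)$ for the singular values of a matrix $M$.
The {\em resolvent} $(A-zI)^{-1}$ has 2-norm $1/\sigma_n(A-zI)$, and its distance
to the matrices of rank one is $1/\sigma_{n-1}(A-zI)$. Thus it is large on the
{\em $\epsilon$-pseudospectrum} \cite{TrefEmb},
\[
\Lambda_\epsilon(A):=\{z\in\mathbb{C}:\ \sigma_n(A-zI)<\epsilon\},
\]
and it is within relative distance $\epsilon\in(0,1)$ of a rank one matrix on
\[
S_\epsilon(A):=\{z\in\mathbb{C}:\ \sigma_n(A-zI)/\sigma_{n-1}(A-zI)<\epsilon\}.
\]
The ratio is taken to be $0$ at an eigenvalue of $A$.

The sets $S_\epsilon(A)$ were studied by Greenbaum, Kyanfar, and Salemi
\cite{GKS}, following observations in \cite{GreenWell}; see
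\cite[Section 4.5]{CrouGreen} for their role in the study of $K$-spectral sets.
Near an eigenvalue, $\sigma_{n-1}(A-zI)$ is controlled by a standard perturbation
inequality, and this is enough to compare $S_\epsilon(A)$ with pseudospectra
\cite[Theorem 2]{GKS}. To show that either set is large, one needs an upper bound
on $\sigma_n(A-zI)$. This is supplied by the main result of that paper,
\cite[Theorem 4]{GKS}, which is the theorem that we reprove.\footnote{Theorem
numbers and comparisons refer to the January 2025 arXiv version of \cite{GKS}.
We have not had access to the journal version.}

Section \ref{sec:main} contains the theorem and its proof, which uses only the
singular value decomposition and elementary norm inequalities. In Section
\ref{sec:regions} we recover the regions about the eigenvalues found in
\cite{GKS}, including the disk for a Jordan block. Finally, Section
\ref{sec:compare} compares the proof with earlier arguments, the closest being
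those of \cite{GKS} and \cite{SjoZwo}.

We write $M^H$ for the conjugate transpose of $M$, and $\|\cdot\|$ for the
Euclidean norm and the matrix norm that it induces.

\section{Bounds from One Row of the Resolvent} \label{sec:main}
Suppose that $A_0:=A-\lambda I$ has rank $n-1$, as it does when $\lambda$ is a
simple eigenvalue. Take a singular value decomposition
$A_0=\sum_{j=1}^{n}\sigma_ju_jv_j^H$, with
$\sigma_1\ge\cdots\ge\sigma_{n-1}>\sigma_n=0$, and set
\[
u:=u_n,\qquad v:=v_n,\qquad
B:=A_0^\dag=\sum_{j=1}^{n-1}\sigma_j^{-1}v_ju_j^H .
\]
Thus $B$ is the Moore--Penrose pseudoinverse of $A_0$. Since the $u_j$ and the
$v_j$ are orthonormal bases,
\begin{equation}
A_0v=0,\quad v^HB=0,\quad Bu=0,\quad A_0B=I-uu^H,\quad \|B\|=1/\sigma_{n-1}.
\label{facts}
\end{equation}
The following is \cite[Theorem 4]{GKS}, under weaker hypotheses.

\begin{theorem} \label{thm:main}
Let $A_0=A-\lambda I$ have rank $n-1$, and let $u$, $v$, $B$, and $\sigma_{n-1}$
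be as above. For every $z\in\mathbb{C}$ and every integer $k\ge1$,
\begin{align}
\sigma_n(A_0-zI)
&\le\Big\|\sum_{j=1}^kz^j\,(u^HB^{j-1}v)\,u+z^{k+1}B^kv\Big\| \label{b1}\\
&\le|z|\Big(\sum_{j=1}^k|z|^{j-1}|u^HB^{j-1}v|+|z|^k/\sigma_{n-1}^k\Big).
\label{b2}
\end{align}
If $I-zB$ is invertible, and in particular if $zB$ has spectral radius less than
one, then also
\begin{equation}
\sigma_n(A_0-zI)\le|z|\,|u^H(I-zB)^{-1}v|. \label{b3}
\end{equation}
\end{theorem}

\begin{proof}
Inequality (\ref{b2}) is the triangle inequality together with
$\|B\|=1/\sigma_{n-1}$. For the other two we may assume that
$s:=\sigma_n(A_0-zI)>0$. Put $y^H:=v^H(A_0-zI)^{-1}$, so that $\|y\|\le1/s$.
Multiply $y^H(A_0-zI)=v^H$ on the right by $v$, and separately by $B$. By
(\ref{facts}), the results are
\begin{equation}
z\,y^Hv=-1\qquad\mbox{and}\qquad y^HT=y^H,\quad\mbox{where } T:=uu^H+zB.
\label{key}
\end{equation}
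Hence $y^H(zT^kv)=-1$, and the Cauchy--Schwarz inequality gives
$s\le\|zT^kv\|$. This is (\ref{b1}), because $Bu=0$ and $u^Hu=1$ imply that
$T^k=\sum_{j=0}^{k-1}uu^H(zB)^j+(zB)^k$.

If $I-zB$ is invertible, the second equation in (\ref{key}) says that
$y^H=(y^Hu)\,u^H(I-zB)^{-1}$. The first then becomes
\begin{equation}
(y^Hu)\cdot z\,u^H(I-zB)^{-1}v=-1, \label{entry}
\end{equation}
and (\ref{b3}) follows from $|y^Hu|\le1/s$.
\end{proof}

When $zB$ has spectral radius less than one, the Neumann series shows that the
right side of (\ref{b1}) tends to that of (\ref{b3}) as $k\to\infty$. This is
how (\ref{b3}) is presented in \cite{GKS}, but the limit is not needed to prove
it.

The proof also shows what the bounds measure. The linear functional
$x\mapsto y^Hx$ is unchanged by $T$, and it has the value $-1$ at $zv$. So if
repeated application of $T$ makes $zv$ small, then $y$ must be large, and with
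it the resolvent.

\section{Regions About the Eigenvalues} \label{sec:regions}
To pass from Theorem \ref{thm:main} to $S_\epsilon(A)$ we use, as in \cite{GKS},
the standard inequality \cite[Corollary 8.6.2]{GolubvanLoan}
\begin{equation}
|\sigma_j(M+E)-\sigma_j(M)|\le\|E\|,\qquad j=1,\ldots,n, \label{weyl}
\end{equation}
which holds for all $n$ by $n$ matrices $M$ and $E$. The next result and its
short deduction are those of \cite[Corollaries 5 and 6]{GKS}, now available
under the hypotheses of Theorem \ref{thm:main}.

\begin{corollary} \label{cor:regions}
In the setting of Theorem \ref{thm:main}, let $\beta$ be the right side of
(\ref{b1}), of (\ref{b2}), or, if $I-zB$ is invertible, of (\ref{b3}). Then:
\begin{enumerate}
\item If $\beta<\epsilon$, then $\lambda+z\in\Lambda_\epsilon(A)$.
\item If $\epsilon\in(0,1)$ and $\beta<\epsilon(\sigma_{n-1}-|z|)$, then
$\lambda+z\in S_\epsilon(A)$.
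\end{enumerate}
\end{corollary}

\begin{proof}
We have $A-(\lambda+z)I=A_0-zI$. The smallest singular value of this matrix is
at most $\beta$ by Theorem \ref{thm:main}. The second smallest is at least
$\sigma_{n-1}-|z|$ by (\ref{weyl}), and this number is positive in case 2.
\end{proof}

The inequalities on $\beta$ are strict because the two sets are defined by
strict inequalities. Equality would not suffice. For
$A=\mbox{diag}(1,0)$, $\lambda=0$, and $0<z<1/2$, the right sides of (\ref{b1})
and (\ref{b3}) equal $z$, and the singular values of $A-zI$ are exactly $1-z$
and $z$.

Since the eigenvalue need not be simple, a Jordan block needs no separate
treatment. Let $A$ have ones on the superdiagonal and zeros elsewhere, and let
$e_1,\ldots,e_n$ be the standard basis. With $\lambda=0$ we may take $v=e_1$ and
$u=e_n$, and we have $B=A^H$ and $\sigma_{n-1}=1$. Then $Te_j=ze_{j+1}$ for
$j<n$, so that $zT^{n-1}v=z^ne_n$ and we may take $\beta=|z|^n$. Corollary
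\ref{cor:regions} now shows that $\Lambda_\epsilon(A)$ contains the disk
$|z|<\epsilon^{1/n}$, as in \cite{ReichTref}, and that $S_\epsilon(A)$ contains
the disk on which $|z|^n<\epsilon(1-|z|)$, as in \cite[Theorem 3]{GKS}.

\section{Relation to Earlier Arguments and Some Extensions} \label{sec:compare}
The proof in \cite{GKS} builds a trial vector $w_k=\sum_{j=0}^k(zB)^jv$ for each
$k$ and shows that $\|w_k\|\ge1$. It then evaluates $(A_0-zI)w_k$ by expanding,
reindexing, and cancelling the sums, and it obtains (\ref{b3}) by letting
$k\to\infty$. The outcome of that calculation is, in our notation,
$(A_0-zI)w_k=-zT^kv$, so the two arguments are dual to each other. The advantage
of working on the left is that one vector $y$ serves for every $k$ and for
(\ref{b3}). It does not have to be constructed, its norm is bounded by
definition, and all that is needed about it comes from the two multiplications
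leading to (\ref{key}).

Identity (\ref{entry}) is not new. It is the Schur complement formula for the
bordered matrix
\[
\left[\begin{array}{cc}A_0-zI&u\\ v^H&0\end{array}\right],
\]
or, in the language of Sj\"ostrand and Zworski \cite[equation (1.1)]{SjoZwo},
the formula for the effective Hamiltonian of a {\em Grushin problem}. The
pseudoinverse and the Jordan block are treated from this point of view in
\cite[Sections 2.1 and 2.2]{SjoZwo}. That formula gives (\ref{b3}), but it does
not directly give (\ref{b1}), which holds for all $z$. Estimating the norm of a
resolvent through part of the resolvent is also a familiar device; see
\cite{SimGal}. So is the fact that a left null vector of $M$ is fixed by the
iteration matrix $I-M$, which is (\ref{key}) with $M=(A_0-zI)B$. What we add is
the observation that the vector in (\ref{b1}) is just $zT^kv$, so that this
invariance proves all of the bounds together. We know of no earlier proof along
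these lines.

Two extensions require no further work. First, (\ref{key}) gives
$y^Hp(T)=y^H$ for every polynomial $p$ with $p(1)=1$, and therefore
\[
\sigma_n(A_0-zI)\le|z|\,\|p(T)v\|.
\]
Bound (\ref{b1}) is the choice $p(t)=t^k$, and the best $p$ of a given degree
can be found by linear least squares. Second, when $A_0-zI$ and $I-zB$ are both
invertible, (\ref{entry}) says that the right side of (\ref{b3}) is exactly
\[
1/|v^H(A_0-zI)^{-1}u|.
\]
Thus (\ref{b3}) is accurate precisely when this one entry of the resolvent is
comparable to its norm, whether or not $z$ is small. The question raised in
\cite{GKS}, of identifying the matrices for which many of the numbers
$u^HB^jv$ are small, is not settled by these observations.

\end{document}
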